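# Linear Signaling in Scalar Witsenhausen Chains: Exponentially Many Local Minima, and NP-Hardness with Cross Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best linear policy for $N$ memoryless controllers acting in turn on a scalar Gaussian state. Zhu and Başar reduced this problem to a dynamic program in one variance, with concave value functions. The reduction survives the addition of two standard cross terms: a state–control weight, and a correlation between process and observation noise. With these terms and stage-dependent data, we prove that computing the optimal linear cost is NP-hard, although every state, action and observation is scalar. An optimal gain can then also jump exponentially many times as the initial variance grows. The hardness is confined to high precision, since we also give a fully polynomial approximation scheme. In the original model, without cross terms, we show for $N\ge5$ that the largest possible number of nondegenerate local minima lies between $3^{\lfloor (N-2)/3\rfloor}$ and $27^N$. For identical stages, in the limit of cheap effort and large initial variance, we exhibit $N$ local minima, extending the three found numerically at $N=3$. Whether high-precision evaluation is hard without cross terms remains open.

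## I. Introduction

Witsenhausen's counterexample [1] contains two sources of difficulty. The optimal policy may be nonlinear, and the cost may be nonconvex even among linear policies. At two stages the second difficulty is slight, since it amounts to minimizing a rational function of one variable.

Zhu and Başar [2] extended the example to $N$ controllers, each observing a noisy version of the state left by its predecessor. They expressed the optimal linear cost through a one-dimensional dynamic program and proposed it as a tractable benchmark. They proved that it can have two minimizers at $N=2$, and found three local minima numerically at $N=3$. We ask how this multiplicity grows with the horizon, and how much tractability a one-dimensional dynamic program provides.

Papadimitriou and Tsitsiklis [3] proved hardness for a discrete version of the counterexample with unrestricted policies. For linear policies, Blondel and Tsitsiklis [4] proved that static output feedback stabilization with bounded gains is NP-hard. The bounds on the gains were removed in 2026 [5]–[7], and Liu [8] proved $\exists\mathbb R$-completeness. Hardness is also known for a constant gain applied to a time-varying plant [9]. The reductions in [4]–[9] all let the state dimension grow, as do the decentralized examples with exponentially many local minima in [10], [11]. Closest to our method, Del Pia and Khajavirad [12] proved that minimizing a quartic over a cube is strongly NP-hard even when its variables interact along a path. We also use a quartic on a path, but must realize it as the cost of a first-order linear-quadratic-Gaussian system with unconstrained gains.

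Our main result is that the linear benchmark becomes NP-hard once the model of [2] is given a cross weight and correlated noises (Theorem III.3). To our knowledge, this is the first hardness result for optimal linear output feedback with a scalar state. It cannot be strengthened to inapproximability (Proposition II.3). For the model of [2] itself, we prove that the worst-case number of nondegenerate local minima is $2^{\Theta(N)}$ (Theorem IV.2). In that model the worst-case number of large jumps of the optimal gains is $\Theta(N)$ (Theorems IV.3 and IV.4). All results concern the linear class, not the unrestricted team value.

Section II defines the model and gives the approximation scheme. Section III treats the chain with cross terms, Section IV the chain without them, and Section V concludes.

## II. A Scalar Chain and Its Linear Benchmark

**Assumption II.1.** Let $N\ge2$. The variables $X_0,V_1,\dots,V_N$ are independent centered Gaussians with variances $P_0>0$, $r_1=0$ and $r_2,\dots,r_N>0$. The weights satisfy $q_1,\dots,q_{N-1}>0$, $q_N=0$, $c_i\ge0$ and $c_N>0$. The real numbers $b_i,s_i$ vanish for $i\in\{1,N\}$.

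**Definition II.2 (Scalar chain).** Controller $i$ chooses $U_i$ as a function of $Y_i=X_{i-1}+V_i$ alone. The dynamics and the cost are
$$X_i=X_{i-1}+U_i+s_iV_i,\qquad \mathbb E\sum_{i=1}^N\bigl[q_i(U_i+b_iX_{i-1})^2+c_iX_i^2\bigr].$$
The chain is *plain* if all the *cross terms* $b_i,s_i$ vanish.

A plain chain is exactly the model of [2], with $q_i=k_i^2$ and $r_i=R_{i-1}$. If the first $N-1$ controllers are linear, then Gaussianity makes the best last controller linear too. We therefore put $U_i=-a_iY_i$ for all $i$. The state variances and the cost are
$$P_i=(1-a_i)^2P_{i-1}+(s_i-a_i)^2r_i,\tag{1}$$
$$J(a)=\sum_{i=1}^N\Bigl\{q_i\bigl[(b_i-a_i)^2P_{i-1}+a_i^2r_i\bigr]+c_iP_i\Bigr\}.\tag{2}$$
We have $J(a)\ge\nu\|a\|^2$, where $\nu>0$ is the least of $q_1P_0$, $c_Nr_N$ and the $q_ir_i$ with $1<i<N$. Hence the benchmark $J_L^*=\min_aJ(a)$ is attained.

A local minimum is *nondegenerate* if its Hessian is positive definite. Since $J$ is a strictly convex quadratic in $a_N$, eliminating $a_N$ as in [2] preserves local minima and their nondegeneracy.

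Define the prices of variance by $\Lambda_N=c_N$ and
$$\Lambda_{i-1}=c_{i-1}+(1-a_i)^2\Lambda_i+q_i(b_i-a_i)^2,\tag{3}$$
and set
$$G_i(a;P,\Lambda)=q_i\bigl[(b_i-a)^2P+a^2r_i\bigr]+\Lambda\bigl[(1-a)^2P+(s_i-a)^2r_i\bigr].$$
For each $i$, the cost splits as
$$J=C_i^-(P_0,a_1,\dots,a_{i-1})+G_i(a_i;P_{i-1},\Lambda_i)+C_i^+(a_{i+1},\dots,a_N).\tag{4}$$
The stationarity conditions are therefore
$$a_i(P_{i-1}+r_i)(\Lambda_i+q_i)=\Lambda_iP_{i-1}+s_i\Lambda_ir_i+b_iq_iP_{i-1}.\tag{5}$$

The dynamic program of [2] carries over. With $F_{N+1}=0$ and
$$F_i(P)=\inf_a\bigl\{G_i(a;P,c_i)+F_{i+1}\bigl((1-a)^2P+(s_i-a)^2r_i\bigr)\bigr\},$$
we have $J_L^*=F_1(P_0)$. Each $F_i$ is concave and nondecreasing, being an infimum over $a_i,\dots,a_N$ of nondecreasing affine functions. The classical device of rounding a dynamic program [13] gives the following guarantee.

**Proposition II.3 (Approximation scheme).** For rational data of bit length $\mathcal L$ and $\varepsilon\in(0,1)$, gains with $J\le(1+\varepsilon)J_L^*$ can be computed in time polynomial in $\mathcal L$ and $1/\varepsilon$.

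*Proof.* We may assume that $1/\varepsilon$ is an integer. Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded in $\mathcal L$ and $1/\varepsilon$. Put $Z_i=\{0,1,b_i,s_i\}$ and $\delta=\varepsilon/(10N)$.

By coercivity, the minimizers and $\prod_iZ_i$ lie in a cube of moderate side. On this cube $J$ has a moderate Lipschitz constant $K$, and
$$J(a)\ge\max\{\nu\|a\|^2,\ c_NP_0-K\|a\|\}.$$
This yields a computable moderate lower bound $\underline J$ on $J_L^*$.

Take a minimizer. If $a_i$ is within $\delta\underline J/(NK)$ of $Z_i$, move it to the nearest point of $Z_i$. Together these moves multiply the cost by at most $1+\delta$. For every other $a_i$, round its distance from the nearest point of $Z_i$ down to a power of $1+\delta$. This multiplies each $|a_i-t|$, $t\in Z_i$, by at most $1+\delta$.

By (1) and (2), $J$ is a nonnegative combination of products containing at most one factor $(a_i-t)^2$ for each $i$. The cost thus grows by a further factor of at most $(1+\delta)^{2N}$, and each gain now belongs to a list of polynomial size.

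With gains from these lists, each $P_i$ is a rational of polynomial length, hence zero or moderate. Round each nonzero $P_i$ up to a power of $1+\delta$ as it is generated. This overestimates $J$ by a factor of at most $(1+\delta)^N$ and leaves a shortest-path problem of polynomial size. Finally, $(1+\delta)^{3N+1}\le1+\varepsilon$. ∎

## III. The Chain with Cross Terms

We show that, unless P = NP, the dependence on $1/\varepsilon$ in Proposition II.3 cannot be improved to $\log(1/\varepsilon)$.

The building block is the two-stage problem on the matching locus of [2], with $r_2=c_2=1$, $c_1=0$ and $q_1=1/P_0=\kappa$. In the variables $x=1-a_1$ and $y=1-a_2$ its cost is
$$W_\kappa(x,y)=(1-x)^2+(1-y)^2+\frac{x^2y^2}{\kappa}=1-\kappa+(x+y-1)^2+\frac{(xy-\kappa)^2}{\kappa}.\tag{6}$$
For $\kappa<\frac14$, the minimizers have $x=\frac12\pm\sqrt{\frac14-\kappa}$, as found in [2]. Near $\kappa=\frac14$, the block thus extracts a square root and is free to choose its sign. The cross terms let it shift the result and pass the square to the next block as a variance. A sequence of blocks can then compute a signed sum.

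### A. A quartic on a path

Fix $\delta_1,\dots,\delta_n>0$ with $\sum\delta_i\le1$, and $z\in[0,1]$. Put $m=2n$ and $h=\sqrt{1-z^2}$. For $\xi=(\xi_0,\dots,\xi_m)$, set
$$w_{2i-1}=\delta_i/2,\qquad w_{2i}=0,\qquad u_j=\xi_j-w_j,\qquad v_j=\xi_j+w_j,$$
and $u_{m+1}=0$. Define
$$\Phi(\xi)=(\xi_0^2-z^2)^2+2z^2(\xi_0-z)^2+\sum_{j=1}^{m+1}(u_j^2+v_{j-1}^2-1)^2.\tag{7}$$

**Lemma III.1.**

(a) If $h+\sum_i\epsilon_i\delta_i=0$ for some signs $\epsilon_i\in\{\pm1\}$, then $\Phi$ has a zero.

(b) If $\tau>0$ and $\Phi(\xi)\le\tau^4/2$, then there are signs with
$$\Bigl|h+\sum_i\epsilon_i\delta_i\Bigr|\le(n+1)\tau,\qquad |u_1-\epsilon_1h|\le\tau .$$

*Proof.* Write $h_i=h+\sum_{l\le i}\epsilon_l\delta_l$.

In (a), $h_n=0$, and so $|h_i|\le1$ for all $i$. Choose $\xi_{2i}=\sqrt{1-h_i^2}$ and $u_{2i-1}=\epsilon_ih_{i-1}$. Then $v_{2i-1}=u_{2i-1}+\delta_i=\epsilon_ih_i$, and every square in (7) vanishes.

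For (b), put $\rho_0=\xi_0^2-z^2$ and $\rho_j=u_j^2+v_{j-1}^2-1$. Any two of these differ by at most $\sqrt{2\Phi}\le\tau^2$. Since $u_j=v_j$ for even $j$,
$$u_1^2-h^2=\rho_1-\rho_0,\qquad u_{2i+1}^2-v_{2i-1}^2=\rho_{2i+1}-\rho_{2i}.$$
Hence $|u_1|$ is within $\tau$ of $h$, and $|u_{2i+1}|$ is within $\tau$ of $|v_{2i-1}|$.

Choose $\epsilon_1$ with $|u_1-\epsilon_1h|\le\tau$. Suppose that $|u_{2i-1}-\epsilon_ih_{i-1}|\le i\tau$. Then $|v_{2i-1}-\epsilon_ih_i|\le i\tau$, so some sign $\epsilon_{i+1}$ gives $|u_{2i+1}-\epsilon_{i+1}h_i|\le(i+1)\tau$. Since $u_{2n+1}=0$, the induction ends with $|h_n|\le(n+1)\tau$. ∎

### B. Realization by a chain

Let $0<\eta\le\frac1{10}$, and put
$$e_0=\tfrac12,\qquad e_j=1-3w_j^2\quad(j\ge1),$$
$$\kappa_j=\tfrac14-\eta^2e_j,\qquad \mu_j=\tfrac12+\eta w_j,\qquad g_j=1-\mu_j .$$
The chain has $N=2m+2$ controllers. For $0\le j\le m$, block $j$ consists of controllers $2j+1$ and $2j+2$. The table gives normalized data, and its last column defines coordinates $x_j,y_j$ for the gains.

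| Controller $i$ | $\tilde r_i$ | $\tilde q_i$ | $\lambda_i$ | $b_i$ | $s_i$ | $a_i$ |
|---|---|---|---|---|---|---|
| $1$ | $0$ | $1$ | $1$ | $0$ | $0$ | $1-x_0$ |
| $2j+1$, $j\ge1$ | $1$ | $g_j^2$ | $g_j^2$ | $1$ | $1/g_j$ | $(1-x_j)/g_j$ |
| $2j+2$, $j<m$ | $\kappa_j$ | $g_j^2/\kappa_j$ | $g_j^2/(2\kappa_j)$ | $1/g_j$ | $1$ | $(1-y_j)/g_j$ |
| $N$ | $\kappa_m$ | $0$ | $1/\kappa_m$ | $0$ | $0$ | $1-y_m$ |

With $\Pi_i=\lambda_1\cdots\lambda_i$ and $\Pi_0=1$, the actual data are
$$r_i=\tilde r_i/\Pi_{i-1},\qquad q_i=\tilde q_i\Pi_{i-1},\qquad c_N=\Pi_N,\qquad P_0=1+4z^3\eta^3,$$
and $c_i=0$ for $i<N$. Assumption II.1 holds, all $b_i,s_i$ lie in $[0,3]$, and only $P_0$ depends on $z$.

Let $\pi_j=\Pi_{2j+1}P_{2j+1}$, and let $p_j=\Pi_{2j+2}P_{2j+2}$ for $j<m$. Substitution in (1) gives $\pi_0=x_0^2P_0$ and
$$\pi_j=(x_j-\mu_j)^2p_{j-1}+x_j^2,\qquad p_j=\tfrac12(y_j-\mu_j)^2\bigl(1+\pi_j/\kappa_j\bigr).\tag{8}$$
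The first controller of block $j\ge1$ contributes $(x_j-\mu_j)^2p_{j-1}+(1-x_j)^2$ to (2), and that of block $0$ contributes $(1-x_0)^2P_0$. The second controller of every block contributes $y_j^2\pi_j/\kappa_j+(1-y_j)^2$. Thus
$$J=\sum_{j=0}^mW_{\kappa_j}(x_j,y_j)+4z^3\eta^3T+\sum_{j=1}^m(x_j-\mu_j)^2\Bigl(1+\frac{y_j^2}{\kappa_j}\Bigr)p_{j-1},\tag{9}$$
where $T=(1-x_0)^2+x_0^2y_0^2/\kappa_0$.

Make the invertible change of variables
$$x_j=\tfrac12+\eta\xi_j+\eta^2\sigma_j,\qquad y_j=\tfrac12-\eta\xi_j+\eta^2\sigma_j,$$
and define the constants
$$\Gamma=\Phi(0)-2\sum_{j=0}^me_j^2,\qquad C=\sum_{j=0}^m(1-\kappa_j)+2z^3\eta^3-\eta^4\Gamma .$$

**Lemma III.2 (Realization).** There is an absolute integer constant $K$ with the following property. If $0<\beta\le1$ and $0<\eta\le\beta/(Km^6)$, then
$$\bigl|\eta^{-4}(J_L^*-C)-\min\Phi\bigr|\le\beta .$$
Moreover, every global minimizer of $J$ satisfies $\Phi(\xi)\le\min\Phi+2\beta$ and $\eta|\sigma_j|\le\beta$ for all $j$.

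*Proof.* Put $\hat J=\eta^{-4}(J-C)-\Gamma$ and
$$\chi_j=\frac{x_jy_j-\kappa_j}{\eta^2}=\sigma_j+\eta^2\sigma_j^2-\xi_j^2+e_j,\qquad \Delta_j=4\sigma_j^2+\frac{\chi_j^2}{\kappa_j}.$$
By (6) and (9), we have the exact identity
$$\hat J=\sum_{j=0}^m\Delta_j+4z^3\,\frac{T-\frac12}{\eta}+\sum_{j=1}^m(u_j+\eta\sigma_j)^2\Bigl(1+\frac{y_j^2}{\kappa_j}\Bigr)\frac{p_{j-1}}{\eta^2}.\tag{10}$$

*Expansion on a box.* Suppose that all $|\xi_j|,|\sigma_j|\le K_1m$, for a constant $K_1$. The implied constants in this step depend only on $K_1$, and $K$ is taken large in terms of $K_1$.

We have $x_j,y_j=\frac12+O(\eta m)$ and $\pi_0=\frac14+O(\eta m)$. By (8), $p_{j-1}\le1$ implies $\pi_j=\frac14+O(\eta m)$, which in turn implies $p_j=O(\eta^2m^2)\le1$. By induction these estimates hold uniformly in $j$. Since $y_j-\mu_j=-\eta(v_j-\eta\sigma_j)$, it follows that
$$p_j/\eta^2=v_j^2+O(\eta m^3).$$
The $j$th term of the last sum in (10) is therefore $2u_j^2v_{j-1}^2+O(\eta m^5)$. Also, $T=\frac12-\eta\xi_0+O(\eta^2m^2)$, and
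$$\begin{aligned}\Delta_j&=4\sigma_j^2+4(\sigma_j-\xi_j^2+e_j)^2+O(\eta^2m^4)\\&=2(\xi_j^2-e_j)^2+2(2\sigma_j-\xi_j^2+e_j)^2+O(\eta^2m^4).\end{aligned}$$

Now expand (7). Apart from constants and the products $2u_j^2v_{j-1}^2$, site $0$ contributes $2\xi_0^4-2\xi_0^2-4z^3\xi_0$. Site $j\ge1$ contributes
$$u_j^4+v_j^4-2u_j^2-2v_j^2=2\xi_j^4-4e_j\xi_j^2+\text{const}.$$
Comparing values at $\xi=0$, where $u_jv_{j-1}=0$, gives
$$\Phi-\Gamma=2\sum_{j=0}^m(\xi_j^2-e_j)^2-4z^3\xi_0+2\sum_{j=1}^mu_j^2v_{j-1}^2 .$$
Consequently, on the box,
$$\eta^{-4}(J-C)=\Phi(\xi)+2\sum_{j=0}^m(2\sigma_j-\xi_j^2+e_j)^2+O(\eta m^6).\tag{11}$$

*Localization.* Consider arbitrary gains, and let $S=(\sum_j\Delta_j)^{1/2}$. Since $\kappa_j\le\frac14$, we have $|\sigma_j|,|\chi_j|\le S/2$. The formula for $\chi_j$ and the bound $e_j\le1$ then give $|\xi_j|\le1+S/2$.

The tangent-line bounds $(1-x)^2\ge\frac34-x$ and $x^2y^2/\kappa\ge2xy-\kappa$ yield
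$$T\ge\tfrac12-\eta\xi_0-\eta^2(\sigma_0+e_0-2\chi_0)\ge\tfrac12-2\eta(1+S).$$
The last sum in (10) is nonnegative, so $\hat J\ge S^2-8(1+S)$ everywhere.

On the other hand, (11) with $K_1=1$ shows that $\hat J=O(m)$ at $\xi=\sigma=0$. Every global minimizer of $J$ thus has $S=O(\sqrt m)$, with an absolute constant. Likewise, $\Phi$ is coercive and its minimizers satisfy $v_j^2\le1+\sqrt{\Phi(0)}=O(\sqrt m)$.

We can therefore fix an absolute $K_1$ whose box contains all global minimizers of $J$, and also all minimizers of $\Phi$ paired with $\sigma_j=(\xi_j^2-e_j)/2$. Choose $K\ge\max\{K_1,10\}$ so large that the error in (11) is at most $\beta$. Minimizing (11) over the box proves all the assertions. ∎

### C. Hardness and oscillation

**Theorem III.3 (NP-hardness with a scalar state).** Given a scalar chain with rational data and a rational number $J_0$, it is NP-hard to decide whether $J_L^*\le J_0$. This holds even when $c_1=\dots=c_{N-1}=0$ and all $b_i,s_i\in[0,3]$. Unless P = NP, no algorithm approximates $J_L^*$ to additive or relative error $\varepsilon$ in time polynomial in $\mathcal L$ and $\log(1/\varepsilon)$.

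*Proof.* Given positive integers $d_1,\dots,d_n$, it is NP-complete to decide whether $\sum\epsilon_id_i=0$ for some signs (PARTITION [14]). Let $D=\sum d_i$, and build the chain above with
$$\delta_i=\frac{d_i}{D},\qquad z=1,\qquad \tau=\frac1{2(n+1)D},\qquad \beta=\frac{\tau^4}{8},\qquad \eta=\frac{\beta}{Km^6}.$$
Its data and $C$ are rationals computable in polynomial time, and $h=0$.

If a partition exists, then $\min\Phi=0$ by Lemma III.1(a). Lemma III.2 gives $J_L^*\le C+\beta\eta^4$.

If none exists, then $|\sum\epsilon_i\delta_i|\ge1/D>(n+1)\tau$ for all signs. Lemma III.1(b) gives $\min\Phi>4\beta$, and so $J_L^*>C+3\beta\eta^4$.

The threshold $J_0=C+2\beta\eta^4$ separates the two cases. The last assertion follows because $\log(1/(\beta\eta^4))$ is polynomially bounded and $J_L^*=O(m)$. ∎

The same construction gives a lower bound that needs no complexity assumption.

**Theorem III.4 (Exponentially many jumps).** For each $n\ge2$, there are a chain with cross terms and horizon $N=4n+2$, and an interval of initial variances $P_0$, with the following properties.

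(i) No optimal linear policy has $a_3=1$ anywhere on the interval.

(ii) At $2^{n-1}$ increasing values of $P_0$ in the interval, all optimal linear policies have alternately $a_3<1$ and $a_3>1$.

*Proof.* Take $\delta_n=\frac12$ and $\delta_i=2^{i-1}\gamma$ for $i<n$, where $0<\gamma\le2^{-n-3}$.

Each of the $2^{n-1}$ odd integers $l$ with $|l|<2^{n-1}$ has a unique representation $l=\sum_{i<n}\epsilon_i2^{i-1}$. Indeed, the numbers $(1+\epsilon_i)/2$ are the binary digits of $(l+2^{n-1}-1)/2$. In particular, $\epsilon_1$ alternates as $l$ increases.

Put $h^{(l)}=\frac12-l\gamma$, and let $h$ range over the interval spanned by these points. The initial variance $P_0$ is a continuous, strictly decreasing function of $h$.

At $h=h^{(l)}$, the quartic has a zero, by Lemma III.1(a) with $\epsilon_n=-1$. Only the first two terms of (7) depend on $h$, so the zero belonging to the nearest $h^{(l)}$ shows that $\min\Phi=O(\gamma^2)$ throughout the interval. Fix $\gamma$ so small that $\min\Phi\le2^{-14}$ throughout. Then take $\tau=\gamma/(n+1)$, $\beta=\tau^4/4$ and $\eta=\beta/(Km^6)$.

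By Lemma III.2, every optimal policy on the interval has $\Phi\le2^{-13}=\frac12(\frac18)^4$. Lemma III.1(b) gives $|u_1|\ge h-\frac18>\frac14$. Since
$$1-a_3=\eta(u_1+\eta\sigma_1)/g_1,\qquad \eta|\sigma_1|\le\beta<\tfrac14,$$
the number $1-a_3$ is nonzero and has the sign of $u_1$. This proves (i).

At $h=h^{(l)}$, every optimal policy has $\Phi\le\tau^4/2$. Lemma III.1(b) supplies signs with $|h^{(l)}+\sum\epsilon_i\delta_i|\le\gamma$ and $\operatorname{sgn}u_1=\epsilon_1$. The inequality forces $\epsilon_n=-1$. It then forces the odd integer $\sum_{i<n}\epsilon_i2^{i-1}$ to be within $1$ of $l$, hence equal to $l$. The sign of $1-a_3$ therefore alternates with $l$, which proves (ii). ∎

## IV. The Chain without Cross Terms

We now return to the model of [2]. In a plain chain, (5) becomes the gain formula of that paper,
$$a_i=\frac{P_{i-1}}{P_{i-1}+r_i}\cdot\frac{\Lambda_i}{\Lambda_i+q_i}\in[0,1].\tag{12}$$
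Write $t_i=1-a_i$, $r_0=P_0$, $q_{N+1}=c_N$ and $a_0=a_{N+1}=1$. When $c_1=\dots=c_{N-1}=0$, unrolling (1) gives
$$J=\sum_{i=1}^Nq_ir_ia_i^2+\sum_{0\le i<j\le N+1}r_iq_j\,a_i^2a_j^2\prod_{i<l<j}t_l^2 .\tag{13}$$

### A. The number of local minima

Our local minima are organized around *pivots*, which are controllers with gain close to $1$. The controllers before a pivot share the effort of removing the incoming state. Those after it average out the noise that the pivot injects. Both tasks lead to the same function.

**Lemma IV.1.** With $a_m=1$ fixed, the function $\sum_{j=1}^ma_j^2\prod_{l<j}t_l^2$ of $a_1,\dots,a_{m-1}$ has the unique minimizer $a_j=1/(m-j+1)$. The minimum equals $1/m$ and is nondegenerate.

*Proof.* The numbers $\alpha_j=a_j\prod_{l<j}t_l$ sum to $1$, so the function equals $1/m+\sum_j(\alpha_j-1/m)^2$. The equations $\alpha_j=1/m$ determine the stated gains successively. At that point, the Jacobian of $(\alpha_1,\dots,\alpha_{m-1})$ is triangular with nonzero diagonal. ∎

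**Theorem IV.2 (Exponentially many local minima).** For every $N\ge5$, some plain chain with stage-dependent $q_i,r_i$ has at least $3^{\lfloor(N-2)/3\rfloor}$ nondegenerate local minima. No scalar chain has more than $27^N$.

*Proof.* Split $\{2,\dots,N-1\}$ into $L=\lfloor(N-2)/3\rfloor$ consecutive groups of at least three indices. Add $1$ to the first group and $N$ to the last. Regard the indices $0$ and $N+1$ as groups $0$ and $L+1$.

For a large number $M$, let $r_i=M^{-\ell}$ and $q_i=M^\ell$ in group $\ell$, except that $r_1=q_N=0$. Thus $P_0=1$ and $c_N=M^{L+1}$. The other state weights are zero.

In each group $1\le\ell\le L$, choose a pivot $m_\ell\notin\{1,N\}$ and substitute $t_{m_\ell}=\zeta_\ell/\sqrt M$. Put $m_0=0$ and $m_{L+1}=N+1$.

In (13), the terms within a single group have coefficients $0$ or $1$. A pair $i<j$ in groups $\ell<\ell'$ has coefficient $0$ or $M^{\ell'-\ell}$. It also acquires a factor $M^{-1}$ from each pivot strictly between $i$ and $j$, and there are at least $\ell'-\ell-1$ such pivots. Hence $J/M$ is a polynomial in $M^{-1/2}$, the $\zeta_\ell$ and the nonpivot gains.

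At $M^{-1/2}=0$, only the pairs with $\ell<\ell'$, $i\ge m_\ell$ and $j\le m_{\ell'}$ survive. Thus $J/M$ becomes
$$\sum_{\ell=0}^LE_\ell I_{\ell+1}+\sum_{\ell'\ge\ell+2}E_\ell I_{\ell'}\prod_{\ell<h<\ell'}\zeta_h^2T_h^2 .\tag{14}$$
Here $I_\ell$ is the function of Lemma IV.1, applied to the gains of group $\ell$ from its left end to the pivot. The function $E_\ell$ is the same, read from the right end to the pivot. We set $E_0=I_{L+1}=1$, and $T_h$ is the product of the nonpivot $t_i$ in group $h$.

Consider the point with $\zeta=0$ and $a_i=1/(1+|i-m_\ell|)$ in group $\ell$. The functions $I_\ell,E_\ell$ involve disjoint sets of variables, and each has a positive nondegenerate minimum there. The first sum in (14) therefore has a nondegenerate minimum in the nonpivot gains. To second order at this point, the second sum is $\sum_hE_{h-1}I_{h+1}T_h^2\zeta_h^2$, with positive coefficients. So the point is a nondegenerate minimum of (14).

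By the implicit function theorem, it continues to a nondegenerate local minimum of $J$ for all large $M$. There are finitely many choices of pivots, at least $3^L$, and they give distinct limiting gains. This proves the lower bound.

For the upper bound, (1), (3) and (5) form $3N-2$ equations of degree at most three in the $a_i$ and in $P_i,\Lambda_i$, $1\le i<N$. Their complex solution set is a graph over the complex critical set of $J$. Nondegenerate minima thus give isolated solutions, and Bézout's inequality bounds their number by $3^{3N-2}$. ∎

No single controller can improve on one of these minima, even by a nonlinear policy. Its best response is $-\frac{\Lambda_i}{\Lambda_i+q_i}\mathbb E[X_{i-1}\mid Y_i]$, which is the policy given by (12).

### B. Monotonicity of the global minimizers

The global minimizers are much more orderly. Let $\omega(P_0)$ be the diameter of the set of global minimizers in the maximum norm. It measures the jump in the gains when minima exchange rank at $P_0$.

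**Theorem IV.3 (Monotonicity).** Suppose that $b_is_i<\frac12$ for all $i$. Let $a$ and $a'$ be global minimizers for initial variances $P_0<P_0'$. Then $P_i<P_i'$ and $\Lambda_i\ge\Lambda_i'$ for $1\le i<N$. In a plain chain, moreover,
$$\sum_{P_0>0}\omega(P_0)\le2N .$$

*Proof.* Fix $i<N$, and drop the subscript from the data. Let
$$H(P,\Lambda)=\min_aG_i(a;P,\Lambda)=\Lambda(P+s^2r)+qb^2P-\frac{(\Lambda P+s\Lambda r+bqP)^2}{(P+r)(\Lambda+q)}.$$
Up to functions of $P$ alone or of $\Lambda$ alone, this equals
$$-(1-s)^2r^2\frac{\Lambda+q}{P+r}-(1-b)^2q^2\frac{P+r}{\Lambda+q}-\frac{(1-b-s)^2q^2r^2}{(P+r)(\Lambda+q)}.$$
With $A=r/(P+r)$ and $B=q/(\Lambda+q)$, differentiation gives
$$H_{P\Lambda}=(1-s)^2A^2(1-B^2)+(1-b)^2B^2(1-A^2)+(1-2bs)A^2B^2.\tag{15}$$
This is positive: for $i=1$ it equals $B^2$, and for $1<i<N$ its last term is positive.

We now use the exchange argument of Topkis [15]. Suppose inductively that $P=P_{i-1}$ is less than $P'=P_{i-1}'$. Neither policy is improved by adopting the other's gains after stage $i$ and reoptimizing its $i$th gain. Adding the two resulting inequalities and using (4), we obtain
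$$H(P,\Lambda_i)+H(P',\Lambda_i')\le H(P,\Lambda_i')+H(P',\Lambda_i).$$
Since $H_{P\Lambda}>0$, this forces $\Lambda_i'\le\Lambda_i$.

By the envelope theorem, $P_i=H_\Lambda(P,\Lambda_i)$. The function $H_\Lambda$ is strictly increasing in $P$. It is nonincreasing in $\Lambda$, because $H$ is a minimum of functions affine in $\Lambda$. Hence $P_i<P_i'$, which completes the induction.

In a plain chain, each of the two factors in (12) is therefore monotone in $P_0$, whichever minimizers are chosen. The ranges of one factor at different values of $P_0$ span nonoverlapping subintervals of $[0,1]$, so their lengths sum to at most $1$. Finally, $\omega(P_0)$ is at most the sum of these lengths over the $2N$ factors. ∎

In a plain chain the minimizer is thus unique for all but countably many $P_0$. After a small perturbation of $P_0$, at most one of the local minima in Theorem IV.2 is global.

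The theorem also shows why Section III uses both cross terms. In Theorem III.4, $\pi_1=\frac14+\eta\xi_1+O(\eta^2m^2)$, so the variance $P_3$ rises and falls with the sign of $u_1$. This is impossible if, at every stage, $b_i=0$ or $s_i=0$.

### C. Identical stages

Finally, consider the family studied numerically in [2]. The chain is plain, with $q_i=k^2$ and $c_i=0$ for $i<N$, with $r_i=R$ for $i>1$, and with $c_N=1$. Put $\theta=k^2P_0/R$. For $1<m<N$, define
$$a_j^{(m)}=\frac1{1+|j-m|},\qquad f_m(\theta)=\frac\theta m+\frac1{N+1-m}.$$
Also let $a^{(1)}=(1,0,\dots,0)$ with $f_1=\theta$, and $a^{(N)}=(0,\dots,0,1)$ with $f_N=1$.

**Theorem IV.4.** Fix $N\ge2$ in this family.

(i) For each fixed $\theta>0$ and all sufficiently small $k$, there are at least $N$ nondegenerate local minima. As $k\to0$, the $m$th tends to $a^{(m)}$ and its cost tends to $Rf_m(\theta)$.

(ii) For all sufficiently small $k$, at least $N+1-2\sqrt{N+1}$ values of $P_0$ have $\omega(P_0)\ge\frac13$.

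(iii) For every $k$, if $\theta=1$ then $J(a_1,\dots,a_N)=J(a_N,\dots,a_1)$.

*Proof.* By (13),
$$J/R=\theta k^{-2}\prod_{l=1}^Nt_l^2+\theta I+E+k^2D,\tag{16}$$
where
$$I=\sum_{j=1}^{N-1}a_j^2\prod_{l<j}t_l^2,\qquad E=\sum_{i=2}^Na_i^2\prod_{l>i}t_l^2,$$
$$D=\sum_{1<i<N}a_i^2+\sum_{1<i<j<N}a_i^2a_j^2\prod_{i<l<j}t_l^2 .$$
Reversing the gains exchanges $I$ and $E$ and preserves the other two terms. This proves (iii).

On the hyperplane $t_m=0$, the function $\theta I+E$ has the unique minimizer $a^{(m)}$, which is nondegenerate and has value $f_m(\theta)$. For $1<m<N$, this is Lemma IV.1 applied twice. For $m=1$, we have $I=1$, while $E$ vanishes only at $a_2=\dots=a_N=0$, where its Hessian is twice the identity. The case $m=N$ is symmetric.

Now substitute $t_m=k\zeta$ in (16). The result is polynomial in $k$, and at $k=0$ it equals
$$\theta\zeta^2\prod_{l\ne m}t_l^2+(\theta I+E)\big|_{t_m=0}.$$
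This has a nondegenerate minimum at $\zeta=0$, $a=a^{(m)}$, so the implicit function theorem gives (i).

For (ii), global minimizers lie in $[0,1]^N$ by (12), and $J_L^*/R\le\min_mf_m(\theta)+O(k^2)$. Let $k\to0$ and $\theta\to\theta_*>0$. By (16), every limit of minimizers lies on one of the hyperplanes $t_m=0$. It is therefore a profile $a^{(m)}$ for which $f_m(\theta_*)$ is least.

We next choose test values of $\theta$ with distinct winners. At $\theta=1/N$ the unique least value is $f_1$, and at $\theta=N$ it is $f_N$. Suppose that $m$ and $m'=N+1-m$ both exceed $\sqrt{N+1}$, and take $\theta=(m/m')^2$. By the equality case of Cauchy–Schwarz, $f_m$ is then the unique least of $f_2,\dots,f_{N-1}$. Also $f_m=(N+1)/m'^2<\min\{\theta,1\}$. Altogether we have at least $N+2-2\sqrt{N+1}$ test values.

By compactness, for small $k$ every minimizer on the interval spanned by the test values is within $\frac1{12}$ of a profile. At each test value, that profile is the winner.

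Consider the interval between two consecutive test values. The set of $\theta$ admitting a minimizer within $\frac1{12}$ of the left winner is closed. So is the set admitting a minimizer within $\frac1{12}$ of some other profile. Both sets are nonempty and they cover the interval, so they meet, necessarily at an interior point. Distinct profiles are at least $\frac12$ apart, which gives $\omega\ge\frac13$ at that point. ∎

Theorem IV.3 allows at most $6N$ values with $\omega\ge\frac13$, so the order of growth in (ii) is optimal.

At $N=3$, the limiting pairs $(a_1,a_2)$ are $(1,0)$, $(\frac12,1)$ and $(0,0)$. They correspond to the cancel, relay and defer minima of [2], although (i) is asymptotic and does not certify the instance $k=0.2$. Part (iii) holds for every $k$ and exchanges the first and last profiles. It accounts for the equality of the cancel and defer costs that was reported there as a numerical coincidence.

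## V. Conclusions

A dynamic program in one variance with concave value functions yields a fully polynomial approximation scheme for the linear benchmark. With cross terms, it cannot yield a polynomial-time high-precision algorithm unless P = NP. Without them, the cost can still have exponentially many local minima, while the optimal variances are monotone in $P_0$ and the gains make at most linearly many large jumps.

We have not settled the complexity of high-precision evaluation for plain chains. Our hard instances have $b_is_i$ close to $2$ at the intermediate stages, and Theorem IV.3 excludes their oscillating behavior when $b_is_i<\frac12$. The intermediate range is also open, as is the exact exponential growth rate of the number of local minima.
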